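# Spectral Clustering of Arbitrary Graphs under Local Edge Privacy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the price of edge differential privacy (DP) for spectral clustering when the graph is arbitrary and the algorithm must be fast. Consider any graph with $n$ vertices, $m$ edges, polynomially bounded weights and Laplacian $\mathbf L$, and let $\epsilon,\gamma\le1$ be at least inverse polynomial in $n$. We give an interactive protocol with pure $\epsilon$-local edge DP and running time $\tilde O((m+n)/\gamma)$. With high probability it returns a unit vector $\mathbf x\perp\mathbf 1$ with
$$\mathbf x^\top\mathbf L\mathbf x\le(1+\gamma)\lambda_2+\tilde O\big(1/(\epsilon\gamma^2)\big).$$
No generative model, eigengap, coherence bound or minimum degree is assumed. For constant $\gamma$, the additive term is optimal up to logarithmic factors, even with a trusted curator and unlimited time. In the same setting we obtain a private Cheeger inequality, a solver for regularized Laplacian systems, and a sparse synthetic graph with polylogarithmic multiplicative and $\tilde O(1/\epsilon)$ additive spectral error. The logarithmic exponents are large, so the results are asymptotic.

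**Index Terms:** Differential Privacy, Graphs, Spectral Clustering, Noisy Power Iteration, Cheeger Inequality, Preconditioning.

## I. Introduction

Spectral clustering splits a network along an eigenvector of its Laplacian. It runs in nearly linear time, and Cheeger's inequality guarantees the quality of its output on every graph. When the edges are sensitive, one would like to keep both properties under edge DP [2], preferably without a trusted curator.

Koskela, Seif and Goldsmith [1] studied this question for the two-community stochastic block model (SBM). They found two practical methods. Randomized response makes the graph dense and takes quadratic time. Noisy power iteration is fast, but it scales the noise at every vertex to the largest entry of the current iterate. With edge probabilities $p$ and $q$, their bound for it is informative only when $n(p-q)\gg\sqrt{n\log n}/\epsilon$. They ask for scalable private methods with explicit guarantees, and leave more communities and heterogeneous degrees open.

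**Related Work.** Much more is now known for block models. Cohen-Addad et al. [3] obtain exact recovery in nearly linear time at degree $\log^{3/2}n$. Chen, Sridharan and Steurer [4] reach the Kesten–Stigum threshold in polynomial time. Both results rely on the random model.

For general matrices, the analyses of noisy power iteration by Hardt and Roth [5] and Hardt and Price [6] depend on coherence, which measures how concentrated the eigenvectors are. Later improvements [7], [8] depend on it as well. Coherence can be of order $n$ in a graph with a small cluster. The locally private power iteration of [9] needs a well-clustered graph of minimum degree $\tilde\Omega(\sqrt n)$.

Another approach is to release the whole graph and cluster it afterwards. Aamand et al. [10] introduced private expander decompositions for this purpose. Fan et al. [11] release the Laplacian of an unweighted graph of maximum degree $d$ with spectral error $\tilde O((nd)^{1/4}/\sqrt\epsilon+1/\epsilon)$. This gives the best published worst-case bound we know for approximating the Fiedler vector in polynomial time. Eliáš et al. [12] and Liu and Meng [13] release all cuts within a factor $1+\gamma$ and an additive error $\tilde O(n)$ per cut. These algorithms use a curator and take polynomial time.

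**Key Outstanding Challenge.** Can private spectral clustering be nearly as fast and as accurate as its non-private counterpart on every graph? There are two obstacles. A localized eigenvector forces noise whose norm is $\sqrt n$ times that of the iterate. A small eigenvalue forces many iterations, each of which costs time and privacy.

**Contributions.** We overcome both obstacles. The upper bounds below hold with high probability under pure, interactive local edge DP, for polynomially bounded weights, $1/\epsilon$ and $1/\gamma$.

1. **Lower Bound.** Every $\epsilon$-edge DP approximation of the Fiedler vector has additive error $\Omega(\min\{\log n/\epsilon,n\})$ on some graph, whatever its multiplicative error (Theorem III.1).
2. **Graph Sparsification Mechanism.** In time $\tilde O(m+n)$ we release a graph $H$ with $\tilde O(n)$ edges such that $\mathbf L\preceq\mathbf L_H\preceq\tilde O(1)\mathbf L+\tilde O(1/\epsilon)\mathbf I$ (Theorem III.2).
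3. **Noisy Power Iteration Method.** Our main result computes $k$ orthonormal vectors, the $i$-th of which has Rayleigh quotient at most $(1+\gamma)\lambda_i+\tilde O(k/(\epsilon\gamma^2))$. The time is $\tilde O((m+n)k^3/\gamma)$ (Theorem III.3).
4. **Cuts and Linear Systems.** We find a cut of conductance at most $\sqrt{2(1+\gamma)\bar\lambda_2}+\tilde O(1/(\gamma\sqrt{\epsilon d_{\min}}))$, where $\bar\lambda_2$ is the normalized Fiedler value and $d_{\min}$ the minimum degree (Corollary III.2). We also solve Laplacian systems with regularization $\tilde O(1/(\epsilon\gamma^2))$ to relative error $\gamma$ (Theorem III.4).

The proofs rest on two ideas. The first is to normalize a noisy random walk by *splitting the graph*. We smooth a random vector, cut along its level sets, recenter each piece and double the vector. The entries stay bounded, so privacy is cheap, and the repeated doubling certifies that the final pieces are well connected. This yields a preconditioner.

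The second idea is a private matrix–vector product that treats the small entries of a vector without bias and the large entries with thresholding. Its bias is proportional to the distance from the vector to a cube. In power iteration this distance is at most the norm of the signal, even while the signal is far smaller than the iterate.

Several ingredients are borrowed. Layered expander decompositions and their replacement by weighted cliques come from [14], [15]. Certifying expansion by the mixing of a product of stochastic matrices comes from the cut-matching game [16], and sketched random walks are used for partitioning in [17]. We also use shifted grids [18], private degree peeling [19], dyadic splitting of vectors [20] and soft thresholding [21].

**Notation.** Matrices and vectors are bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\mathbf x\|_{\mathbf C}^2=\mathbf x^\top\mathbf C\mathbf x$, and $\preceq$ for the semidefinite order. The $i$-th smallest eigenvalue of $\mathbf M^{-1/2}\mathbf C\mathbf M^{-1/2}$ is $\lambda_i(\mathbf C;\mathbf M)$. For vertex weights $b$, put $b(S)=\sum_{u\in S}b_u$. Standard deviation is denoted by $\operatorname{sd}$. The notation $\tilde O$ hides powers of $\log n$.

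## II. Problem Statement & Preliminaries

The graph has vertex set $V=[n]$ and a symmetric nonnegative weight matrix $\mathbf A$ with zero diagonal. It has $m$ edges of nonzero weight. Its degree matrix is $\mathbf D$. Its Laplacian $\mathbf L=\mathbf D-\mathbf A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_1\propto\mathbf 1,\mathbf u_2,\dots,\mathbf u_n$. For a set $F$ of vertex pairs, $\mathbf L_F$, $\deg_F$ and $w(F)$ denote the Laplacian, degrees and total weight of the edges in $F$.

**Standing assumptions.** Fix a constant $c\ge2$. In all upper bounds, the total weight is at most $n^c$ and $\epsilon,\gamma\in[n^{-c},1]$. Arithmetic on reals and sampling from standard distributions have unit cost.

**Definition 1** ($\epsilon$-edge DP). Two graphs are neighbors if they differ in the weight of one pair, by at most $1$. An algorithm is $\epsilon$-edge DP if the probability of each set of outputs changes by a factor of at most $e^\epsilon$ between neighbors.

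**Definition 2** (Local protocol). Each vertex knows only its own edges and communicates with an untrusted server through a public board. Reading the board is unobserved. The protocol is $\epsilon$-*local* edge DP if its entire transcript is $\epsilon$-edge DP. Its running time is the total work of the server and all vertices.

We use one kind of interaction. In a **query**, the server specifies coefficients $q_{uv}$, which are clipped to $[-1,1]$. Each vertex $u$ then publishes
$$\textstyle\sum_vA_{uv}q_{uv}+\operatorname{Lap}(\sigma)$$
with fresh noise. In our protocols $q_{uv}$ is computable in $\tilde O(1)$ time from public labels of $u$ and $v$, so a query costs $\tilde O(m+n)$ time.

**Lemma II.1.** *A protocol that always makes at most $Q$ queries, with $\sigma=2Q/\epsilon$, is $\epsilon$-local edge DP.*

*Proof.* The answers to a query have $\ell_1$-sensitivity at most $2$. Apply the Laplace mechanism and adaptive composition [2]. ∎

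This lemma proves every privacy claim below, so the remaining proofs concern accuracy and time.

Put $\ell=\lceil C_0\log n\rceil$. Call a quantity *moderate* if it is at most $(n\ell)^{O(1)}$. Call it *negligible* if it is at most a moderate quantity times $e^{-\Omega(\ell)}$. The implied constants depend only on $c$. We choose $C_0$ so large that all negligible quantities below are at most $n^{-10}$. In particular, except with negligible probability, every Laplace variable drawn has absolute value at most $\nu:=\sigma\ell$.

**Lemma II.2.** *Let $Z\ne0$ be a linear combination of independent centered Laplace and Gaussian variables. Then*
$$\Pr(|Z|>t\operatorname{sd}Z)\le4e^{-t},\qquad\Pr(|Z|>\tfrac12\operatorname{sd}Z)\ge\tfrac3{32}.$$

*Proof.* Scale so that $\operatorname{sd}Z=1$. A summand $X$ of variance $v$ has $\mathbb Ee^{X}\le(1-v/2)^{-1}$. Hence $\mathbb Ee^{\pm Z}\le2$, which gives the first bound. The second follows from $\mathbb EZ^4\le6$ and the Paley–Zygmund inequality. ∎

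We also use three published facts.

- **(F1)** [22] A positive definite, symmetric, diagonally dominant system with $\tilde O(n)$ nonzero entries can be solved to relative error $2^{-O(\ell)}$ in its energy norm in time $\tilde O(n)$, except with negligible probability.
- **(F2)** [23] In a graph on $r\le n$ vertices, sample $O(r\ell)$ edges with probabilities proportional to weight times effective resistance, and reweight them to be unbiased. Except with negligible probability, the new Laplacian lies between $1/2$ and $3/2$ times the original.
- **(F3)** [24] Let $\phi(S)=w(S,V\setminus S)/\min\{\operatorname{vol}S,\operatorname{vol}(V\setminus S)\}$, where $\operatorname{vol}$ is the sum of degrees and all degrees are positive. For nonconstant $\mathbf x$, some proper prefix $S$ of the vertices sorted by $\mathbf x$ has $\phi(S)^2\le2\,\mathbf x^\top\mathbf L\mathbf x/\min_a\|\mathbf x-a\mathbf 1\|_{\mathbf D}^2$.

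## III. Main Results & Discussions

### A. General Lower Bound

A standard packing argument [25] identifies the error to aim for.

**Theorem III.1** (Necessary additive error). *Let $n\ge12$, $\epsilon\le1$ and $d=\min\{\lfloor\ln(n/4)/\epsilon\rfloor,\lfloor(n-1)/2\rfloor\}$. Consider any $\epsilon$-edge DP algorithm that outputs a unit vector $\mathbf x\perp\mathbf 1$. There is an unweighted graph with $\lambda_2=0$ on which $\mathbf x^\top\mathbf L\mathbf x>d/4$ with probability greater than $1/2$.*

*Proof.* For $v$ on the larger side of $K_{d,n-d}$, let $G_v$ be obtained by deleting the $d$ edges at $v$. The Laplacian of $G_v$ has kernel $\operatorname{span}(\mathbf 1,\mathbf e_v)$, and its other eigenvalues are at least $d$. So $\mathbf x^\top\mathbf L\mathbf x\le d/4$ implies $x_v^2\,n/(n-1)\ge3/4$, and hence $x_v^2>1/2$.

Suppose this happens with probability at least $1/2$ on every $G_v$. By group privacy, each event $\{x_v^2>1/2\}$ has probability at least $e^{-\epsilon d}/2\ge2/n$ on $K_{d,n-d}$. These events are disjoint and there are more than $n/2$ of them, a contradiction. ∎

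### B. Graph Sparsification Mechanism

Set
$$s=(300\ell^2)^2,\qquad\kappa=9\ell^3s=\Theta(\ell^7),$$
and let $\tau\ge8\ell s\sigma$ be a moderate parameter. Note that $\tau\ge\nu\ge1$.

Let $U\subseteq V$, a set $F$ of pairs inside $U$, and positive weights $b$ on $U$ be public. Put $\mathbf B=\operatorname{diag}(b)$. For a partition $\mathcal P$ of $U$, let $\mathbf Z_{\mathcal P}$ subtract from a vector its $b$-weighted mean on each cell. Then
$$\|\mathbf Z_{\mathcal P}\mathbf x\|_{\mathbf B}^2=\sum_{C\in\mathcal P}\frac1{2b(C)}\sum_{u,v\in C}b_ub_v(x_u-x_v)^2.\tag{1}$$
Let $\mathbf L_{\mathcal P}$ be the Laplacian of the edges of $F$ that lie inside cells, and put $\mathbf W_{\mathcal P}=\mathbf I-\frac12\mathbf B^{-1}\mathbf L_{\mathcal P}$. If $b\ge\deg_F$, this matrix is stochastic and reversible with respect to $b$, and its spectrum lies in $[0,1]$.

A **noisy step** for $\mathcal P$ queries $q_{uv}=(y_u-y_v)/(10\ell)$ on the pairs of $F$ inside cells, with $q_{uv}=0$ elsewhere. It then subtracts $5\ell/b_u$ times the answer of $u$ from $y_u$. If nothing is clipped, the result is $\mathbf W_{\mathcal P}\mathbf y$ plus independent Laplace noise.

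> **Algorithm 1: Smooth, Split and Double**
>
> Set $\mathcal P_0=\{U\}$. For $j=1,\dots,\ell$:
> 1. Perform $\ell$ fresh, independent *runs of depth $j$*. A run draws $\mathbf y_0\sim\mathcal N(0,\mathbf I)$. For $i=1,\dots,j$, it obtains $\mathbf y_i$ by taking $s$ noisy steps for $\mathcal P_{i-1}$, starting from $2\mathbf Z_{\mathcal P_{i-1}}\mathbf y_{i-1}$.
> 2. For each run, draw $\omega$ uniformly from $[0,1)$ and give vertex $u$ the label $\lfloor y_j(u)+\omega\rfloor$.
> 3. Obtain $\mathcal P_j$ by refining $\mathcal P_{j-1}$ according to all $\ell$ labels.
>
> Return $\mathcal P=\mathcal P_\ell$.

#### 1) Auxiliary Results for the Sparsification Mechanism

**Lemma III.1** (Decomposition). *Suppose $b_u\ge\max\{\deg_F(u),\tau\}$ on $U$. Algorithm 1 makes at most $\ell^3s$ queries, and:*

*(a) except with negligible probability, $\|\mathbf Z_{\mathcal P}\mathbf x\|_{\mathbf B}^2\le4\ell^2s\,\mathbf x^\top\mathbf L_F\mathbf x$ for all $\mathbf x$;*

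*(b) with probability at least $1/2$, the pairs of $F$ separated by $\mathcal P$ have weight at most $b(U)/25$.*

*Proof.* We analyze the algorithm without clipping, and show that clipping would occur only with negligible probability. Given $\mathcal P_0,\dots,\mathcal P_{j-1}$, a fresh run of depth $j$ is linear in its independent random inputs. For such a run put $\rho_j(u,v)=\operatorname{sd}(y_j(u)-y_j(v))$. Let $I_j$ be the event that $\rho_j(u,v)\le2$ whenever $u$ and $v$ share a cell of $\mathcal P_j$.

*The events $I_j$ hold.* The event $I_0$ is certain. If $\rho_j(u,v)>2$, Lemma II.2 shows that each run has $|y_j(u)-y_j(v)|>1$ with probability at least $3/32$. Any such run separates $u$ from $v$. So $I_j$ fails with probability at most $n^2(29/32)^\ell$.

*The entries stay bounded.* Suppose $I_{i-1}$ holds. In a fresh run, each entry of $\mathbf z=2\mathbf Z_{\mathcal P_{i-1}}\mathbf y_{i-1}$ is twice an average of differences within a cell. Its standard deviation is therefore at most $4$.

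The noise of one step has entries of standard deviation at most $5\sqrt2\,\ell\sigma/\tau\le1/s$. A stochastic matrix does not increase the largest standard deviation of an entry. After $t\le s$ steps, the vector is thus $\mathbf W_{\mathcal P_{i-1}}^t\mathbf z$ plus independent centered noise whose entries have standard deviation at most $s^{-1/2}$. By Lemma II.2, all entries are at most $5\ell$ in absolute value, except with negligible probability. In that case nothing is clipped.

*Proof of (b).* Condition on partitions for which $I_{j-1}$ holds, and abbreviate $\mathbf W=\mathbf W_{\mathcal P_{j-1}}$. We have $\mathbf L_{\mathcal P_{j-1}}=2\mathbf B(\mathbf I-\mathbf W)\preceq2\mathbf B$, and $2(1-a)a^{2s}\le1/s$ for $a\in[0,1]$. Treating $\mathbf W^s\mathbf z$ and the noise separately gives
$$\mathbb E\,\mathbf y_j^\top\mathbf L_{\mathcal P_{j-1}}\mathbf y_j\le\frac{16\,b(U)}s+\frac{2\,b(U)}s.$$
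The left side equals $\sum A_{uv}\rho_j(u,v)^2$, summed over the pairs of $F$ not yet separated. Their weight is at most $b(U)/2$. By Cauchy–Schwarz, $\sum A_{uv}\rho_j(u,v)\le3b(U)/\sqrt s$.

One run separates $u$ from $v$ with probability at most $\mathbb E|y_j(u)-y_j(v)|\le\rho_j(u,v)$. Hence the expected weight separated at stages $j$ for which $I_{j-1}$ holds is at most $3\ell^2b(U)/\sqrt s=b(U)/100$. Markov's inequality proves (b).

*Proof of (a).* Let $\boldsymbol\Phi=\mathbf W_{\mathcal P_{\ell-1}}^s\cdots\mathbf W_{\mathcal P_0}^s$. Each recentering adds a vector that is constant on the current cells. All later walks fix such a vector, because the partitions are nested. So the part of $\mathbf y_\ell$ that depends on $\mathbf y_0$ is $2^\ell\boldsymbol\Phi\mathbf y_0$ plus a vector constant on the cells of $\mathcal P$.

Let $u,v$ share a cell. The noise is independent of $\mathbf y_0$, so $I_\ell$ gives
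$$2^\ell\|\boldsymbol\Phi_{u\cdot}-\boldsymbol\Phi_{v\cdot}\|\le\rho_\ell(u,v)\le2.$$
These two rows are therefore probability vectors at $\ell_1$-distance at most $1$. Hence $\sum_z\min\{\Phi_{uz},\Phi_{vz}\}\ge1/2$.

Fix $\mathbf x$ and put $e_u=\sum_z\Phi_{uz}(x_u-x_z)^2$. Multiply $(x_u-x_v)^2\le2(x_u-x_z)^2+2(x_v-x_z)^2$ by $\min\{\Phi_{uz},\Phi_{vz}\}$ and sum over $z$. This gives $(x_u-x_v)^2\le4(e_u+e_v)$. By (1),
$$\|\mathbf Z_{\mathcal P}\mathbf x\|_{\mathbf B}^2\le4\sum_ub_ue_u=4\,b(U)\,\mathbb E(x_{X_0}-x_{X_\ell})^2.$$
Here $X_0$ has law $b/b(U)$, and the chain $X_i$ moves by the $\ell$ factors of $\boldsymbol\Phi$. Every factor $\mathbf W^s$ preserves this law, so
$$b(U)\,\mathbb E(x_{X_i}-x_{X_{i+1}})^2=2\mathbf x^\top\mathbf B(\mathbf I-\mathbf W^s)\mathbf x\le2s\,\mathbf x^\top\mathbf B(\mathbf I-\mathbf W)\mathbf x\le s\,\mathbf x^\top\mathbf L_F\mathbf x.$$
The triangle inequality in $L^2$ proves (a). ∎

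We apply the decomposition repeatedly to the separated pairs, removing vertices of low degree along the way.

> **Algorithm 2: Private Preconditioner**
>
> Set $U_0=V$ and $E_0=\emptyset$, and let $F_1$ contain all pairs. For $j=1,\dots,\ell$:
> 1. Query estimates $\tilde d_u$ of $\deg_{F_j}(u)$. Put $U_j=\{u\in U_{j-1}:\tilde d_u\ge2\tau\}$ and $b_u^j=\tilde d_u+\tau$ on $U_j$.
> 2. Add to $E_0$ the pairs of $F_j$ with an endpoint outside $U_j$.
> 3. Run Algorithm 1 on $U_j$, the other pairs of $F_j$, and $b^j$. Those pairs inside cells form $E_j$, and the separated ones form $F_{j+1}$. Let $\mathbf Z_j$ restrict a vector to $U_j$ and center it on the cells.
>
> Query estimates $\tilde d_u$ of $\deg_{E_0}(u)$. Put $b_u^0=\max\{\tau,\tilde d_u+2\tau\}$ and $\mathbf Z_0=\mathbf I$. With $\mathbf B_j=\operatorname{diag}(b^j)$, return
> $$\mathbf K=2\sum_{j=0}^\ell\mathbf Z_j^\top\mathbf B_j\mathbf Z_j.$$

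The sets of pairs are never listed. The class $E_j$ of a pair is read from the cell labels of its endpoints in $O(\ell)$ time.

**Lemma III.2** (Preconditioner). *Algorithm 2 makes $O(\ell^8)$ queries. Except with negligible probability, $E_0,\dots,E_\ell$ partition the pairs, $\max\{\deg_{E_j}(u),\tau\}\le b_u^j\le n^c+3\tau$ for $u\in U_j$, and*
$$\mathbf L+\tau\mathbf I\preceq\mathbf K\preceq\kappa\mathbf L+24\tau\mathbf I.\tag{2}$$

*Proof.* Except with negligible probability, all degree estimates have error at most $\tau$. Then the hypothesis of Lemma III.1 holds at each level, and so do the stated bounds on $b_u^j$.

For $j\ge1$ and $u\in U_j$ we have $\deg_{F_j}(u)\ge\tau$. Thus $b_u^j\le3\deg_{F_j}(u)$ and $b^j(U_j)\le6w(F_j)$. By Lemma III.1(b), each level at least halves $w(F_j)$ with conditional probability at least $1/2$. The weight never increases, so a Chernoff bound gives $w(F_\ell)\le n^c2^{-\ell/4}<\tau$, except with negligible probability. Then $U_\ell$ and $F_{\ell+1}$ are empty, and every pair has a class.

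For $j\ge1$, the edges of $E_j$ lie inside cells. Hence
$$\mathbf L_{E_j}=\mathbf Z_j^\top\mathbf L_{E_j}\mathbf Z_j\preceq2\mathbf Z_j^\top\mathbf B_j\mathbf Z_j,\tag{3}$$
where the middle Laplacian is restricted to $U_j$. Also $b^0\ge\deg_{E_0}+\tau$, so $\mathbf L_{E_0}+\tau\mathbf I\preceq2\mathbf B_0$. Summing proves the left inequality in (2).

Orient each pair of $E_0$ away from an endpoint whose removal put it in $E_0$. Each vertex is removed once, so its outgoing weight is at most $3\tau$. Therefore
$$\sum_u\deg_{E_0}(u)x_u^2\le\sum_{u\to v}A_{uv}\big(3x_u^2+2(x_u-x_v)^2\big)\le9\tau\|\mathbf x\|^2+2\mathbf x^\top\mathbf L\mathbf x.$$
Since $b^0\le\deg_{E_0}+3\tau$, we get $\mathbf B_0\preceq2\mathbf L+12\tau\mathbf I$. Lemma III.1(a) now gives $\mathbf K\preceq(4+8\ell^3s)\mathbf L+24\tau\mathbf I$. ∎

#### 2) Main Result for the Sparsification Mechanism

**Theorem III.2** (Sparse synthetic graph). *Under the standing assumptions, there is an $\epsilon$-local edge DP protocol with $O(\log^8n)$ queries and running time $\tilde O(m+n)$ that outputs a weighted graph $H$ on $V$ with $O(n\log^2n)$ edges. With probability at least $1-1/n$,*
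$$\mathbf L\preceq\mathbf L_H\preceq O(\log^7n)\,\mathbf L+O(\epsilon^{-1}\log^{13}n)\,\mathbf I.$$

*Proof.* Run Algorithm 2 with $\sigma=O(\ell^8/\epsilon)$ and $\tau=8\ell s\sigma$. In the definition of $\mathbf K$, replace $\mathbf Z_0$ by centering on the single cell $V$ with weights $b^0$. Call the result $\mathbf K^\circ$. Centering decreases $\|\mathbf x\|_{\mathbf B_0}$ and preserves $\mathbf x^\top\mathbf L_{E_0}\mathbf x$. So $\mathbf L\preceq\mathbf K^\circ\preceq\mathbf K$.

By (1), $\mathbf K^\circ$ is the Laplacian of a sum of cliques, with weights $2b_ub_v/b(C)$ on a cell $C$. The effective resistance within such a clique is $(1/b_u+1/b_v)/2$. The distribution in (F2) is therefore proportional to $b_u+b_v$. We sample from it by choosing one endpoint uniformly and the other proportionally to $b$, rejecting loops. Sparsify each clique in this way and double the weights. Then $\mathbf K^\circ\preceq\mathbf L_H\preceq3\mathbf K^\circ$, and (2) completes the proof. ∎

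### C. Noisy Power Iteration Method

Clustering $H$ would lose a polylogarithmic factor. To reduce the loss to $1+\gamma$, we iterate on the true graph and use $\mathbf K$ only as a preconditioner. For an accuracy parameter $\eta\le1/\kappa$ with $1/\eta$ moderate, set
$$\tau=9\ell^2\sigma/\eta^2.\tag{4}$$
This exceeds $8\ell s\sigma$. We condition on an outcome of Algorithm 2 for which Lemma III.2 holds.

Let $\mathbf R$ stack the matrices $\sqrt2\,\mathbf B_j^{1/2}\mathbf Z_j$ for $j=0,\dots,\ell$. It has $n'\le n(\ell+1)$ rows. Let $\boldsymbol{\mathcal L}$ be block diagonal with blocks $\frac12\mathbf B_j^{-1/2}\mathbf L_{E_j}\mathbf B_j^{-1/2}$ on $U_j$. By (3),
$$\mathbf R^\top\mathbf R=\mathbf K,\qquad\mathbf R^\top\boldsymbol{\mathcal L}\mathbf R=\mathbf L,\qquad0\preceq\boldsymbol{\mathcal L}\preceq\mathbf I.$$
For $\mathbf y\in\mathbb R^{n'}$, let $\operatorname{ex}(\mathbf y)$ be its Euclidean distance to the cube $[-1,1]^{n'}$.

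> **Algorithm 3: Private Product**
>
> Treat each block $j$ separately, with $\mathbf B=\mathbf B_j$ and queries supported on $E_j$. Write the block of the input as $\mathbf y'+\mathbf y''$, where $\mathbf y'$ is its entrywise clipping to $[-1,1]$.
> 1. Put $\mathbf z=\mathbf B^{-1/2}\mathbf y'$ and query $q_{uv}=\sqrt\tau(z_u-z_v)/2$. Record the answer of $u$ divided by $\sqrt{\tau b_u}$.
> 2. Let $h_0=\|\mathbf B^{-1/2}\mathbf y''\|_\infty$. If $h_0>0$, do the following for $h=h_0,h_0/2,\dots,h_0/2^{\ell-1}$. Let $\mathbf z$ keep the entries of $\mathbf B^{-1/2}\mathbf y''$ with absolute value in $(h/2,h]$ and be zero elsewhere. Query $q_{uv}=(z_u-z_v)/(2h)$. From the answer $a_u$, form $\hat t_u=\operatorname{sign}(a_u)(|a_u|-\nu)_+$ and record $h\hat t_u/\sqrt{b_u}$.
>
> Return the sum of the recorded vectors.

#### 1) Auxiliary Results for Noisy Power Iteration

**Lemma III.3** (Private product). *Algorithm 3 makes at most $(\ell+1)^2$ queries. It returns $\boldsymbol{\mathcal L}\mathbf y+\boldsymbol\xi+\mathbf e$, where:*

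*(a) the entries of $\boldsymbol\xi$ are fresh independent Laplace variables, with scales at most $\sigma/\tau$ that do not depend on $\mathbf y$;*

*(b) $\|\mathbf e\|\le\eta\operatorname{ex}(\mathbf y)$ whenever all query noise is at most $\nu$ in absolute value.*

*Proof.* It suffices to treat one block. No coefficient is clipped. Step 1 returns $\boldsymbol{\mathcal L}\mathbf y'$ plus Laplace noise of scales $\sigma/\sqrt{\tau b_u}$. This noise is $\boldsymbol\xi$.

Fix a scale $h$ in Step 2. The noiseless answers are $\mathbf t=\mathbf L_{E_j}\mathbf z/(2h)$, and $(\boldsymbol{\mathcal L}\mathbf B^{1/2}\mathbf z)_u=ht_u/\sqrt{b_u}$. Every nonzero entry of $\mathbf z$ exceeds $h/2$ in absolute value, so
$$\|\mathbf t\|_1\le\frac1h\sum_vb_v|z_v|\le\frac2{h^2}\|\mathbf z\|_{\mathbf B}^2.$$
Since $|a_u-t_u|\le\nu$, soft thresholding gives $|\hat t_u-t_u|\le\min\{|t_u|,2\nu\}$. The squared error at this scale is thus at most
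$$\frac{h^2}\tau\cdot2\nu\|\mathbf t\|_1\le\frac{4\nu}\tau\|\mathbf z\|_{\mathbf B}^2.$$
The $\ell$ vectors $\mathbf z$ have disjoint supports. By Cauchy–Schwarz, their errors sum to at most $2\ell\sqrt{\sigma/\tau}\,\|\mathbf y''\|$.

The entries below the last scale contribute at most $2^{-\ell}h_0\sqrt{b(U_j)}\le\tau^{-1/2}\|\mathbf y''\|$. The total is at most $3\ell\sqrt{\sigma/\tau}\,\|\mathbf y''\|=\eta\|\mathbf y''\|$. Finally, the squared norms $\|\mathbf y''\|^2$ of the blocks sum to $\operatorname{ex}(\mathbf y)^2$. ∎

Scaling the input makes $\boldsymbol\xi$ irrelevant. For $\mathbf x\ne0$, run Algorithm 3 on $a\mathbf R\mathbf x$ with $a=\sqrt{n'}/(\eta\|\mathbf x\|_{\mathbf K})$, and multiply the result by $\mathbf R^\top/a$. Call this $\widehat{\mathbf L\mathbf x}$, and let it be zero for $\mathbf x=0$. When the query noise is at most $\nu$, we have $\|\boldsymbol\xi\|\le\sqrt{n'}$, and so
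$$\|\widehat{\mathbf L\mathbf x}-\mathbf L\mathbf x\|_{\mathbf K^{-1}}\le2\eta\|\mathbf x\|_{\mathbf K}.\tag{5}$$

Bound (5) is too weak for power iteration. A random start has relative overlap about $n^{-1/2}$ with an eigenvector, and an error of relative size $\eta$ can erase it. The next lemma shows that the finer bound of Lemma III.3 is enough.

**Lemma III.4** (Power iteration without coherence). *Let $0<\Delta\le1$ with $1/\Delta$ moderate, and put $N=\lceil2\ell/\Delta\rceil$ and $\eta=1/(50N)$. Let $\mathbf P$ be the orthogonal projection onto a subspace $\mathcal Y\subseteq\mathbb R^{n'}$, and let $\mathbf T\succeq0$ act on $\mathcal Y$. Suppose that $J\ge1$ eigenvalues of $\mathbf T$ exceed $1+\Delta$, and at most $2J$ exceed $1$. Let $\mathbf y_t\in\mathcal Y$ satisfy*
$$\mathbf y_0=\mathbf P\mathbf g+\mathbf e_{-1},\qquad\mathbf y_{t+1}=\mathbf T\mathbf y_t+\mathbf P\boldsymbol\xi_t+\mathbf e_t.$$
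*Here $\mathbf g\sim\mathcal N(0,(2\ell)^{-2}\mathbf I)$, the entries of the $\boldsymbol\xi_t$ are Laplace with fixed scales at most $\eta^2/(9\ell^2)$, and all these variables are independent. Assume that, except with negligible probability,*
$$\|\mathbf e_{-1}\|\le2^{-\ell},\qquad\|\mathbf e_t\|\le\eta\operatorname{ex}(\mathbf y_t)+2^{-\ell}(1+\|\mathbf y_t\|).$$
*Then, with probability at least $1/10$, $\mathbf y_N\ne0$ and $\langle\mathbf y_N,\mathbf T\mathbf y_N\rangle\ge(1-\Delta/4)\|\mathbf y_N\|^2$.*

*Proof.* Let $\boldsymbol\Pi$ project onto the eigenvectors in $\mathcal Y$ with eigenvalue at most $1$, and put $\boldsymbol\Pi_+=\mathbf P-\boldsymbol\Pi$. Define
$$\mathbf z_0=\boldsymbol\Pi\mathbf g,\qquad\mathbf z_{t+1}=\mathbf T\mathbf z_t+\boldsymbol\Pi\boldsymbol\xi_t,\qquad\mathbf w_t=\mathbf y_t-\mathbf z_t.$$

*The process $\mathbf z_t$ stays in the cube.* It is linear in the independent variables, and $\|\mathbf T^i\boldsymbol\Pi\|\le1$. For $t\le N$, each of its entries has variance at most $(2\ell)^{-2}+2N\eta^4/(81\ell^4)\le\ell^{-2}$. By Lemma II.2, except with negligible probability,
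$$\|\mathbf z_t\|_\infty\le1,\quad\text{and hence}\quad\operatorname{ex}(\mathbf y_t)\le\|\mathbf w_t\|.\tag{6}$$
Apply the same lemma along an orthonormal basis of the range of $\boldsymbol\Pi_+$. Except with negligible probability,
$$\|\boldsymbol\Pi_+\boldsymbol\xi_t\|\le2\eta^2\sqrt J/(9\ell)\le\eta\sqrt J/(5\ell).\tag{7}$$

*The start.* Write $\mathbf w_t=\mathbf a_t+\mathbf r_t$, where $\mathbf a_t$ is the component on eigenvalues above $1+\Delta$. By Paley–Zygmund, the component of $\mathbf g$ on these eigenvalues has norm at least $\sqrt J/(4\ell)$ with probability at least $3/16$. By Markov's inequality, its component on $(1,1+\Delta]$ has norm at most $3\sqrt J/(4\ell)$ with probability at least $5/9$.

These two components are independent, and $\frac3{16}\cdot\frac59>\frac1{10}$. So with probability at least $1/10$, the assumed error bounds, (6) and (7) all hold, together with
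$$\|\mathbf a_0\|\ge\sqrt J/(5\ell),\qquad\|\mathbf r_0\|\le4\|\mathbf a_0\|.$$
The rest of the proof is deterministic.

*The signal grows.* We have $\mathbf w_{t+1}=\mathbf T\mathbf w_t+\mathbf f_t$, where $\mathbf f_t=\boldsymbol\Pi_+\boldsymbol\xi_t+\mathbf e_t$. We claim that, for $t\le N$,
$$\|\mathbf a_t\|\ge(1+\Delta/2)^t\|\mathbf a_0\|,\qquad\|\mathbf r_t\|\le(4+48\eta t)\|\mathbf a_t\|\le5\|\mathbf a_t\|.$$
Assume this at time $t$. Then $\|\mathbf w_t\|\le6\|\mathbf a_t\|$ and
$$2^{-\ell}(1+\|\mathbf y_t\|)\le2^{-\ell}(1+\sqrt{n'}+6\|\mathbf a_t\|)\le\eta\|\mathbf a_t\|.$$
With (6) and (7), this gives $\|\mathbf f_t\|\le8\eta\|\mathbf a_t\|$. Consequently,
$$\|\mathbf a_{t+1}\|\ge(1+\Delta-8\eta)\|\mathbf a_t\|,\qquad\|\mathbf r_{t+1}\|\le(1+\Delta)\|\mathbf r_t\|+8\eta\|\mathbf a_t\|.$$
Since $8\eta\le\Delta/2$, the norm of $\mathbf a_t$ grows by a factor of at least $1+\Delta/2$. The ratio $\|\mathbf r_t\|/\|\mathbf a_t\|$ increases by at most $8\eta(1+5)$. This proves the claim. In particular, $\|\mathbf y_N\|\ge\|\mathbf a_N\|\ge2^\ell/(5\ell)$.

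*The Rayleigh quotient.* We have
$$\boldsymbol\Pi\mathbf y_N=\mathbf z_N+\mathbf T^N\boldsymbol\Pi\mathbf e_{-1}+\sum_{t<N}\mathbf T^{N-1-t}\boldsymbol\Pi\mathbf f_t.$$
The vectors $\mathbf e_{-1}$ and $\mathbf f_t$ have norm at most $8\eta\|\mathbf a_N\|$. On the range of $\boldsymbol\Pi$, the operator $(\mathbf I-\mathbf T)^{1/2}\mathbf T^i$ has norm at most $(i+1)^{-1/2}$. These norms sum to at most $3\sqrt N$ over $0\le i\le N$. On the range of $\boldsymbol\Pi_+$, the form $\mathbf I-\mathbf T$ is negative. Therefore
$$\langle\mathbf y_N,(\mathbf I-\mathbf T)\mathbf y_N\rangle\le\big(\sqrt{n'}+24\eta\sqrt N\|\mathbf a_N\|\big)^2\le2n'+24\eta\|\mathbf a_N\|^2\le25\eta\|\mathbf y_N\|^2.$$
Finally, $25\eta\le\Delta/4$. ∎

The hypothesis on eigenvalue counts is not an eigengap assumption. By pigeonhole, we will be able to arrange it by trying $\ell$ rescalings of the operator.

#### 2) Main Result for Noisy Power Iteration

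We allow a public diagonal matrix $\mathbf M$ of vertex weights. Taking $\mathbf M=\mathbf I$ gives unnormalized spectral clustering. Taking privately estimated degrees gives the normalized version.

**Theorem III.3** (Private spectral embedding). *Under the standing assumptions, let $2\le k\le n$ and let $\mathbf M$ have diagonal entries in $[1,n^c]$. There is an $\epsilon$-local edge DP protocol with $O(k\gamma^{-1}\log^{14}n)$ queries and running time $\tilde O((m+n)k^3/\gamma)$ with the following guarantee. With probability at least $1-1/n$, it outputs $\mathbf M$-orthonormal vectors $\mathbf x_1\propto\mathbf 1,\mathbf x_2,\dots,\mathbf x_k$ such that*
$$\mathbf x_i^\top\mathbf L\mathbf x_i\le\lambda_i\big((1+\gamma)\mathbf L+\alpha\mathbf I;\,\mathbf M\big),\qquad\alpha=O\!\left(\frac{k\log^{27}n}{\epsilon\gamma^2}\right).$$
*For $\mathbf M=\mathbf I$, the right side is $(1+\gamma)\lambda_i+\alpha$.*

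The protocol uses $\mu=\gamma/(3\kappa)$ and $\Delta=\mu/(4\ell)$, with $N$ and $\eta$ as in Lemma III.4 and $\tau$ as in (4). It runs Algorithm 2 once and then finds the vectors in order.

Suppose $\mathbf x_1,\dots,\mathbf x_{i-1}$ are known. Put $\mathbf Y=\mathbf M[\mathbf x_1\cdots\mathbf x_{i-1}]$, $\mathcal U=\ker\mathbf Y^\top$, and
$$\mathbf G=\mathbf K^{-1}-\mathbf K^{-1}\mathbf Y(\mathbf Y^\top\mathbf K^{-1}\mathbf Y)^{-1}\mathbf Y^\top\mathbf K^{-1}.$$
The matrix $\mathbf G$ is public and has range $\mathcal U$, and $\mathbf G\mathbf K$ is the identity on $\mathcal U$. Hence $\mathbf P=\mathbf R\mathbf G\mathbf R^\top$ is the orthogonal projection onto $\mathcal Y=\mathbf R\,\mathcal U$.

> **Algorithm 4: Test of a Value $\lambda$**
>
> For each $\theta\in\{(1+\Delta)^j:1\le j\le\ell\}$, repeat the following $\ell$ times.
> 1. Draw $\mathbf g\sim\mathcal N(0,(2\ell)^{-2}\mathbf I)$ and set $\mathbf v_0=\mathbf G\mathbf R^\top\mathbf g$.
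> 2. For $t=0,\dots,N-1$, let $\mathbf o_t$ be the output of Algorithm 3 on $\mathbf R\mathbf v_t$, and set
> $$\mathbf v_{t+1}=\theta^{-1}\big(\mathbf v_t-\mathbf G(\mathbf R^\top\mathbf o_t-\lambda\mathbf M\mathbf v_t)\big).$$
> 3. Put $\mathbf v=\mathbf v_N$. If $\mathbf v\ne0$ and $\mathbf v^\top\widehat{\mathbf L\mathbf v}\le\lambda\|\mathbf v\|_{\mathbf M}^2-2\eta\|\mathbf v\|_{\mathbf K}^2$, accept and return $\mathbf v$.
>
> If no repetition accepts, reject.

*Proof of Theorem III.3.* Define
$$\lambda^*=\min_{\mathbf v\in\mathcal U\setminus\{0\}}\frac{\mathbf v^\top(\mathbf L+\mu\mathbf K)\mathbf v}{\mathbf v^\top\mathbf M\mathbf v}.$$

*Implementation.* Introduce one variable $a_C$ for each cell at each level. Then
$$\mathbf x^\top\mathbf K\mathbf x=\min_{(a_C)}\Big[2\|\mathbf x\|_{\mathbf B_0}^2+2\sum_{j\ge1}\sum_C\sum_{u\in C}b_u^j(x_u-a_C)^2\Big].$$
So $\mathbf K$ is a Schur complement of a positive definite, diagonally dominant matrix with $O(n\ell)$ nonzero entries. Its inverse is a block of the inverse of that matrix, and (F1) applies it in $\tilde O(n)$ time.

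After each approximate application of $\mathbf G$, we project $\mathbf M$-orthogonally onto $\mathcal U$. The singular values of $\mathbf K$, $\mathbf M$ and $\mathbf Y$, and all tested values $\lambda$, lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Precision $2^{-O(\ell)}$ therefore makes the numerical error at most $2^{-\ell}$ in $\mathbf R\mathbf v_0$, and at most $2^{-\ell}(1+\|\mathbf R\mathbf v_t\|)$ in $\mathbf R\mathbf v_{t+1}$.

*Soundness.* By (5), any returned vector satisfies $\mathbf v^\top\mathbf L\mathbf v\le\lambda\|\mathbf v\|_{\mathbf M}^2$.

*Completeness.* Let $\lambda\ge\lambda^*$. Define $\mathbf T_\lambda$ on $\mathcal Y$ by $\mathbf T_\lambda\mathbf R\mathbf v=\mathbf R(\mathbf v-\mathbf G(\mathbf L-\lambda\mathbf M)\mathbf v)$. For $\mathbf v,\mathbf v'\in\mathcal U$,
$$\langle\mathbf R\mathbf v',\mathbf T_\lambda\mathbf R\mathbf v\rangle=\mathbf v'^\top(\mathbf K-\mathbf L+\lambda\mathbf M)\mathbf v.\tag{8}$$
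So $\mathbf T_\lambda$ is symmetric and, by (2), positive semidefinite. Evaluating (8) at the minimizer for $\lambda^*$ shows that its top eigenvalue is at least $1+\mu>(1+\Delta)^{\ell+1}$.

Let $n_j$ count its eigenvalues above $(1+\Delta)^j$. Then $n\ge n_1\ge\dots\ge n_{\ell+1}\ge1$. Since $2^\ell>n$, some $j\le\ell$ has $n_j\le2n_{j+1}$. Take $\theta=(1+\Delta)^j$.

By Lemma III.3 and (4), the vectors $\mathbf y_t=\mathbf R\mathbf v_t$ satisfy the hypotheses of Lemma III.4 with $\mathbf T=\mathbf T_\lambda/\theta$. Each repetition therefore yields, with probability at least $1/10$, a nonzero $\mathbf y_N$ with
$$\langle\mathbf y_N,\mathbf T_\lambda\mathbf y_N\rangle\ge(1+\Delta)(1-\Delta/4)\|\mathbf y_N\|^2\ge(1+\Delta/2)\|\mathbf y_N\|^2.$$
By (8), this says that $\mathbf v^\top\mathbf L\mathbf v\le\lambda\|\mathbf v\|_{\mathbf M}^2-\frac\Delta2\|\mathbf v\|_{\mathbf K}^2$. As $4\eta\le\Delta/2$, bound (5) shows that Step 3 accepts. Hence the test rejects with negligible probability.

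*Search.* By (2), $2^{-\ell}<\lambda^*<2^\ell$. Run binary search on a geometric grid of ratio $1+\gamma/3$ covering this interval. It uses $O(\ell)$ tests. Except with negligible probability, every rejected value is below $\lambda^*$. So the search finds an accepted $\lambda\le(1+\gamma/3)\lambda^*$. Let $\mathbf x_i$ be the returned vector, normalized in $\|\cdot\|_{\mathbf M}$.

By (2) and the choice of $\mu$,
$$(1+\gamma/3)(\mathbf L+\mu\mathbf K)\preceq(1+\gamma)\mathbf L+32\mu\tau\mathbf I.$$
The subspace $\mathcal U$ has codimension $i-1$. The Courant–Fischer theorem now gives the claimed bound with $\alpha=32\mu\tau$.

*Costs.* We have $N=O(\ell^9/\gamma)$. Each vector uses $O(\ell)$ tests, and each test makes at most $\ell^2(N+1)$ calls to Algorithm 3. So $Q=O(k\ell^5N)=O(k\ell^{14}/\gamma)$, a bound that does not depend on the graph, $\sigma$ or $\tau$. With $\sigma=2Q/\epsilon$, (4) gives $\tau=O(k\ell^{34}/(\epsilon\gamma^3))$. Thus $\alpha=O(k\ell^{27}/(\epsilon\gamma^2))$.

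Preparing $\mathbf G$ takes $\tilde O(nk^2)$ time per vector, and each iteration takes $\tilde O(m+nk)$. This gives the stated running time. ∎

For constant $k$ and $\gamma$, Theorems III.1 and III.3 determine the additive price of privacy up to logarithmic factors: it is $\tilde\Theta(1/\epsilon)$ for $1/n\le\epsilon\le1$. Removing the curator and requiring nearly linear time cost only logarithmic factors.

#### 3) Consequences for Clustering and Linear Systems

When the graph has an eigengap, the output is close to the non-private embedding.

**Corollary III.1** (Distance to the eigenvectors). *Take $\mathbf M=\mathbf I$ and $k<n$, and suppose $\lambda_{k+1}>\lambda_k$. Put $\mathbf X=[\mathbf x_1\cdots\mathbf x_k]$ and $\mathbf U=[\mathbf u_1\cdots\mathbf u_k]$. On the event of Theorem III.3,*
$$\|\mathbf X\mathbf X^\top-\mathbf U\mathbf U^\top\|_F^2\le\frac{2k(\gamma\lambda_k+\alpha)}{\lambda_{k+1}-\lambda_k}.$$

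*Proof.* The numbers $p_j=\|\mathbf X^\top\mathbf u_j\|^2$ lie in $[0,1]$ and sum to $k$. The left side equals $2\sum_{j>k}p_j$, and
$$(\lambda_{k+1}-\lambda_k)\sum_{j>k}p_j\le\sum_j\lambda_jp_j-\sum_{j\le k}\lambda_j\le k(\gamma\lambda_k+\alpha).\qquad∎$$

Without an eigengap we still recover Cheeger's inequality, with its classical constant up to the factor $1+\gamma$.

**Corollary III.2** (Private Cheeger inequality). *Under the standing assumptions, suppose the minimum degree $d_{\min}$ is positive, and put $\bar\lambda_2=\lambda_2(\mathbf L;\mathbf D)$. There is an $\epsilon$-local edge DP protocol with running time $\tilde O((m+n)/\gamma)$ that, with probability at least $1-2/n$, outputs a set $S$ with*
$$\phi(S)\le\sqrt{2(1+\gamma)\bar\lambda_2}+10\sqrt{\alpha/d_{\min}},\qquad\alpha=O\!\left(\frac{\log^{27}n}{\epsilon\gamma^2}\right).$$

*Proof.* Spend $\epsilon/3$ on each of three steps.

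1. Query the degrees and clip the answers to $[1,n^c]$. They form $\mathbf M$.
2. Apply Theorem III.3 with $k=2$ and accuracy $\gamma'=\gamma/10$, increasing $c$ if necessary.
3. Sort the vertices by $\mathbf x_2$. Query $q_{uv}=1$ if $v$ comes after $u$, and $q_{uv}=-1$ otherwise.

Except with negligible probability, the errors in Steps 1 and 3 are at most $6\ell/\epsilon$. We may assume $\alpha\ge6\ell/(\epsilon\gamma)$. We may also assume $d_{\min}>100\alpha$, since every cut has $\phi\le1$. Put $\beta=6\ell/(\epsilon d_{\min})$, so that $\beta\le\gamma'$.

Then $(1-\beta)\mathbf D\preceq\mathbf M\preceq(1+\beta)\mathbf D$. Since $\mathbf x_2$ is $\mathbf M$-orthogonal to $\mathbf 1$,
$$\frac{\mathbf x_2^\top\mathbf L\mathbf x_2}{\min_a\|\mathbf x_2-a\mathbf 1\|_{\mathbf D}^2}\le\frac{1+\gamma'}{1-\gamma'}\Big((1+\gamma')\bar\lambda_2+\frac\alpha{d_{\min}}\Big)\le(1+\gamma)\bar\lambda_2+\frac{2\alpha}{d_{\min}}.$$
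By (F3), some prefix has conductance at most $\sqrt{2(1+\gamma)\bar\lambda_2}+2\sqrt{\alpha/d_{\min}}$.

The noiseless answers in Step 3 sum to the cut weight over a prefix, and to its negative over the complement. For each side, estimate the ratio of cut weight to volume using only that side's answers and entries of $\mathbf M$. The error is at most $2\beta/(1-\beta)\le4\beta$. So the larger of the two estimates is within $4\beta$ of $\phi$. Choosing the prefix with the smallest estimate loses at most $8\beta\le8\sqrt{\alpha/d_{\min}}$. ∎

The same tools solve regularized Laplacian systems, which underlie PageRank and label propagation.

**Theorem III.4** (Private Laplacian solver). *Under the standing assumptions, there is $\tau=O(\log^{33}n/(\epsilon\gamma^2))$ with the following property. Let $\mathbf h$ be a public vector, let $\boldsymbol\Lambda\succeq\tau\mathbf I$ be a public diagonal matrix, and put $\mathbf C=\mathbf L+\boldsymbol\Lambda$ and $\mathbf x^*=\mathbf C^{-1}\mathbf h$. An $\epsilon$-local edge DP protocol with running time $\tilde O(m+n)$ outputs $\mathbf x$ such that $\|\mathbf x-\mathbf x^*\|_{\mathbf C}\le\gamma\|\mathbf x^*\|_{\mathbf C}$ with probability at least $1-1/n$.*

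*Proof.* Take $\eta=\gamma/(12\kappa^{3/2})$ and $\tau$ as in (4), and put $\mathbf K'=\mathbf K+\boldsymbol\Lambda$. By (2), $\mathbf C\preceq\mathbf K'\preceq\kappa\mathbf C$. Starting from zero, take $2\kappa\ell$ steps of
$$\mathbf x\leftarrow\mathbf x-\mathbf K'^{-1}\big(\widehat{\mathbf L\mathbf x}+\boldsymbol\Lambda\mathbf x-\mathbf h\big),$$
applying $\mathbf K'^{-1}$ through (F1) as before. Let $\delta_t$ be the distance to $\mathbf x^*$ in $\|\cdot\|_{\mathbf K'}$ after $t$ steps. By (5), allowing an extra $\eta$ for inexact solves,
$$\delta_{t+1}\le(1-1/\kappa)\delta_t+3\eta\big(\delta_t+\|\mathbf x^*\|_{\mathbf K'}\big).$$
Since $3\eta\le1/(2\kappa)$, the final distance is at most $(e^{-\ell}+6\eta\kappa)\|\mathbf x^*\|_{\mathbf K'}\le\gamma\|\mathbf x^*\|_{\mathbf C}$. There are $O(\ell^{10})$ queries, so (4) gives the stated $\tau$. ∎

## IV. Comparisons

Table I compares worst-case guarantees for the Fiedler vector, for constant $\epsilon$ and inverse polynomial $\delta$.

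**Table I.** Approximating $\mathbf u_2$ on unweighted graphs of maximum degree $d$.

| Method | Bound on $\mathbf x^\top\mathbf L\mathbf x-\lambda_2$ | Time | Privacy |
|---|---|---|---|
| Noise on every pair | $\tilde O(\sqrt n)$ | $\Omega(n^2)$ | pure, local, one round |
| Spectral amplifiers [11] | $\tilde O((nd)^{1/4})$ | polynomial | $(\epsilon,\delta)$, curator |
| Theorem III.3 | $\gamma\lambda_2+\tilde O(\gamma^{-2})$ | $\tilde O((m+n)/\gamma)$ | pure, local, interactive |
| Theorem III.1 (lower bound) | $\Omega(\log n)$, even if $\lambda_2=0$ | any | pure, curator |

The first two methods release the whole Laplacian and need no multiplicative slack. Our gain is largest when $\lambda_2$ is small, as it is when the graph has a sparse cut. On block models, the specialized algorithms [3], [4] need smaller degrees than ours. We report no experiments, since the constants and logarithmic exponents in our analysis are too large for practical graph sizes.

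## V. Conclusion

For constant accuracy and a constant number of eigenvectors, spectral clustering of any graph with polynomially bounded weights can be done under pure, interactive local edge DP in nearly linear time. The additive price is $\tilde O(1/\epsilon)$, which is optimal up to logarithmic factors. The dependence of noisy power iteration on coherence and on the eigengap can therefore be removed for this task.

Three questions remain: (i) the true power of $\log n$, which lies between $1$ and $27$; (ii) the best dependence on $k$ and $\gamma$ at this running time; and (iii) whether the polylogarithmic factor in Theorem III.2 can be reduced to $1+\gamma$ in nearly linear time.
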